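# An oracle inequality for the Bregman error of the Landweber iteration with strongly convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how to stop the Landweber iteration with an arbitrary strongly convex, possibly non-smooth, penalty, when the data of a linear system carry white Gaussian noise of known level. We define a randomized rule that adds a weighted predictive risk estimator to Stein's estimator of the Bregman reconstruction error. We prove that, with high probability, the selected iterate has at most $1+O(\varepsilon)$ times the Bregman error of any iterate up to a prescribed horizon, plus a remainder; here $\varepsilon$ is a parameter of the rule. This holds for every matrix and without source conditions. The remainder involves the square root of the effective dimension of the matrix, and not the number of data. Finally, we show that at a large index $k$ no rule has a remainder of smaller order uniformly over the penalties, if the singular values decay like $i^{-\gamma}$ with $\gamma>1/2$ and the failure probability is at most $1/k$.

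*Keywords:* Landweber algorithm, Convex penalty, Bregman distance, Risk estimation, Stopping rule, Oracle inequality

## 1. Introduction

The iteration introduced by Landweber [1] is a standard way to regularize a linear system with noisy data. Prior information such as sparsity, nonnegativity or small total variation can be built into it through a strongly convex penalty. The resulting nonlinear method is known as the linearized Bregman iteration or the dual gradient method [2, 3, 4], and it is an instance of mirror descent. Its accuracy is usually measured by the Bregman distance of the penalty [5]. Like the classical iteration, it has to be stopped before it fits the noise.

Under white noise, what is known about stopping depends on whether the iterates are linear in the data. For linear methods, unbiased risk estimation, possibly with a penalty, yields oracle inequalities [6, 7], that is, comparisons with the best index for the actual solution. For the Landweber filter the penalty of [7] grows like the square root of the dimension, and a related limitation affects the discrepancy principle [8]. This dependence can be reduced or removed by smoothing the residual [9, 10] or by Lepskiĭ-type comparisons [11], which give optimal orders.

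For nonlinear methods much less is known. Hucker and Reiß [12] prove an oracle-type inequality for the predictive error of conjugate gradients, and rates for the reconstruction error. For mirror descent, the predictive risk is bounded in [13] at a time defined through an unknown reference solution. Stein's estimator [14] is widely used, but it is aimed at the predictive risk or at the component of the error orthogonal to the kernel of the matrix [15, 16]. Bregman versions of the predictive estimator are given in [17], guarantees in predictive risk in [18], and evidence of instability in ill-posed problems in [19]. We know of no published oracle inequality under white noise for the reconstruction error of the iteration with a general penalty.

In this paper we prove such an inequality. The starting point is an observation of Benvenuto and Campi [20]: the change of the reconstruction error over one classical Landweber step depends on the solution only through the exact data, and so it has an unbiased estimator. They note that the same holds for other methods whose values are orthogonal to the kernel. With the Bregman distance this restriction is not needed, but the resulting estimator fluctuates with the total energy of the noise. We cancel most of that fluctuation by adding a weighted estimator of the predictive risk.

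Suppose that the noise is white Gaussian of known level $\sigma$, that the penalty is 1-strongly convex, and that the step size satisfies $\tau\le\|A\|^{-2}$. Let $D_k$ be the Bregman error of the $k$-th iterate. Our rule inspects $2\bar k$ iterates and returns an index $K$ such that, with probability at least $1-\delta$,

$$D_K\le\min_{1\le k\le\bar k}\Big\{(1+C\varepsilon)D_k+C\sigma^2\tau k\Big(\sqrt{\mathcal N(\tau k/\varepsilon)\,\ell_k}+\ell_k/\varepsilon\Big)\Big\}.$$

Here $\varepsilon\le1/5$ is chosen by the user, $\mathcal N$ is the effective dimension, $\ell_k=\log(20k^3/\delta)$, and $C$ is an absolute constant. The comparison is with the errors for the observed noise, which is the benchmark used in the experiments of [20]. The usual bound on the propagated noise is of order $\sigma^2\tau k\,\mathcal N$, whereas the remainder contains only $\sqrt{\mathcal N}$.

The proof borrows several tools: the weighted noise norm of [9], the finite-difference risk estimator of [21], the Gaussian data splitting used in [22], and the Gaussian change of variables of Ramer [23]. The lower bound uses a random codebook, as in Wyner's soft covering argument [24].

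Section 2 defines the rule and proves the oracle inequality. Section 3 contains the lower bound on the remainder, and Section 4 our conclusions.

## 2. A stopping rule based on two risk estimators

Let $A\neq0$ be an $M\times N$ matrix with positive singular values $s_1\ge s_2\ge\cdots$. We observe $y=y^*+\sigma\xi$, where $y^*=Ax^*$, the vector $\xi$ is standard Gaussian, and $\sigma>0$ is known. The letter $C$ denotes absolute constants, whose value may change.

We call a penalty $J:\mathbb R^N\to(-\infty,\infty]$ *admissible* if it is proper and lower semicontinuous and $J-\frac12\|\cdot\|^2$ is convex. Equivalently, $J$ is the conjugate of a convex function $J^*$ with 1-Lipschitz gradient. We assume that $J$ is admissible, $J(x^*)<\infty$ and $0<\tau\le\|A\|^{-2}$. The iteration is

$$p_0=0,\qquad x_k=\nabla J^*(A^Tp_k),\qquad p_{k+1}=p_k-\tau(Ax_k-y),\tag{1}$$

and we write $t_k=\tau k$. The choice $J=\frac12\|\cdot\|^2$ gives the classical Landweber method. One may add to it an $\ell_1$ norm, a total variation term or the indicator function of a closed convex set. The negative entropy on the probability simplex is also admissible.

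The Bregman reconstruction error is

$$D_k=J(x^*)-J(x_k)-\langle A^Tp_k,x^*-x_k\rangle=F(p_k),\qquad F(p):=J(x^*)+J^*(A^Tp)-\langle p,y^*\rangle .$$

The function $F$ is convex and its gradient is $\tau^{-1}$-Lipschitz. With $x=\nabla J^*(A^Tp)$ we have $\nabla F(p)=A(x-x^*)$ and

$$\tfrac12\|x-x^*\|^2\le F(p),\qquad F(p+v)\le F(p)+\langle\nabla F(p),v\rangle+\tfrac12\|A^Tv\|^2 .\tag{2}$$

Consequently

$$|\langle\nabla F(p),v\rangle|\le\sqrt{2F(p)}\,\|A^Tv\|,\qquad\tau\|\nabla F(p)\|^2\le2F(p),\qquad\sqrt{2F(p+v)}\le\sqrt{2F(p)}+\|A^Tv\|.\tag{3}$$

Let $e_k=Ax_k-y^*=\nabla F(p_k)$ be the predictive error and put $w_k=\tau\sum_{j<k}e_j$. Then

$$p_{k+1}=p_k-\tau\nabla F(p_k)+\tau\sigma\xi,\qquad p_k=t_k\sigma\xi-w_k .\tag{4}$$

Apart from the constant $J(x^*)$, the error $D_k$ depends on $x^*$ only through $y^*$. This gives the first of our two estimators.

**Theorem 1. Unbiasedness.** *The map $y\mapsto p_k$ is $t_k$-Lipschitz. The statistic*

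$$S_k=J^*(A^Tp_k)-\langle p_k,y\rangle+\sigma^2\operatorname{div}_yp_k$$

*satisfies, almost surely,*

$$D_k=J(x^*)+S_k+\sigma\langle p_k,\xi\rangle-\sigma^2\operatorname{div}_yp_k,\tag{5}$$

*and $\mathbb ED_k=J(x^*)+\mathbb ES_k$.*

PROOF. The map $p\mapsto p-\tau\nabla F(p)$ is nonexpansive, so (4) gives the Lipschitz bound by induction. In particular the divergence exists almost everywhere. Identity (5) follows from $y^*=y-\sigma\xi$, and the last claim from Gaussian integration by parts [14]. $\square$

For $J=\frac12\|\cdot\|^2$, the increment $2(S_{k+1}-S_k)$ is the estimator of [20]. By (4) and (5), the estimation error of $S_k$ contains the term $-\sigma^2t_k(\|\xi\|^2-M)$, of size $\sigma^2t_k\sqrt M$. The unbiased estimator of the predictive risk contains $+\sigma^2(\|\xi\|^2-M)$. We therefore add $t_k$ times a predictive estimator, weighted towards the small singular values so that the quantity being estimated changes little.

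For $T>0$ let

$$Q_T=(I+TAA^T)^{-1},\qquad P_T=I-Q_T,\qquad\mathcal N(T)=\operatorname{tr}P_T=\sum_i\frac{Ts_i^2}{1+Ts_i^2},\qquad|v|_T^2=\langle v,P_Tv\rangle .$$

The effective dimension $\mathcal N$ is nondecreasing, and $\mathcal N(cT)\le c\,\mathcal N(T)$ for $c\ge1$. In the singular basis one checks that

$$|v|_T^2=\|P_Tv\|^2+T\|A^TQ_Tv\|^2\le\|v\|^2,\qquad\|A^TQ_TA\|\le\frac1T,\qquad\tau\|A^Tv\|^2\le2|v|_T^2\ \text{ if }T\ge\tau.\tag{6}$$

Fix $\varepsilon\in(0,1/5]$, $\delta\in(0,1)$ and a horizon $\bar k\ge1$. For $k\ge1$ set

$$T_k=\frac{t_k}\varepsilon,\qquad\mathcal N_k=\mathcal N(T_k),\qquad\ell_k=\log\frac{20k^3}\delta,\qquad\omega_k=\sqrt{\ell_k(\mathcal N_k+\ell_k)},$$

and define $\alpha_k\in(0,1]$ and the remainder $\rho_k$ by

$$\alpha_k^2=\frac{\ell_k}{\omega_k}=\frac{\omega_k}{\mathcal N_k+\ell_k},\qquad\rho_k=\sigma^2t_k\Big(\omega_k+\frac{\ell_k}\varepsilon\Big).\tag{7}$$

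Draw one standard Gaussian vector $z\in\mathbb R^M$, independent of $y$. Let $x_k'$ be the $k$-th iterate of (1) for the data $y+\alpha_k\sigma z$. The second estimator is

$$U_k=\langle Ax'_k-y,\,Q_{T_k}(Ax'_k-y)\rangle-\sigma^2\operatorname{tr}Q_{T_k}+\frac{2\sigma}{\alpha_k}\langle Q_{T_k}A(x'_k-x_k),z\rangle .$$

It uses a finite difference because the map $y\mapsto Ax_k$ can have a large Lipschitz constant. With $U_0=\rho_0=0$, we define the stopping index as the smallest minimizer

$$K=\operatorname*{arg\,min}_{0\le k\le2\bar k}\ \{S_k+t_kU_k+30\rho_k\}.\tag{8}$$

In the three lemmas below and in all remaining proofs we take $\sigma=1$. This is no restriction, since $J$ can be replaced by the admissible penalty $\sigma^{-2}J(\sigma\,\cdot)$. We regard $p_k$ and $w_k$ as functions of the noise vector. The first two lemmas are deterministic.

**Lemma 2.** *If $k\ge1$ and $T\ge t_k$, then $\|w_k(\xi+v)-w_k(\xi)\|\le3t_k|v|_T$ for all $\xi,v\in\mathbb R^M$.*

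PROOF. Let $\Delta$ denote the difference between the runs with noise $\xi+v$ and $\xi$, so that $\Delta p_j=t_jv-\Delta w_j$. Theorem 1 gives $\|\Delta w_k\|\le2t_k\|v\|$.

Cocoercivity of $\nabla J^*$ gives $\langle A\Delta x_j,\,t_jv-\Delta w_j\rangle\ge\|\Delta x_j\|^2$. Since $\Delta w_{j+1}=\Delta w_j+\tau A\Delta x_j$ and $\tau\|A\|^2\le1$,

$$\|\Delta w_{j+1}\|^2-\|\Delta w_j\|^2\le2\tau t_j\langle\Delta x_j,A^Tv\rangle-\tau\|\Delta x_j\|^2\le\tau t_j^2\|A^Tv\|^2 .$$

Summing over $j$ gives a second bound, $\|\Delta w_k\|\le t_k^{3/2}\|A^Tv\|$.

Now move from $\xi$ to $\xi+P_Tv$ using the first bound, and from there to $\xi+v$ using the second. The total change is at most $2t_k\|P_Tv\|+t_k^{3/2}\|A^TQ_Tv\|$, which is at most $3t_k|v|_T$ by (6). $\square$

The next lemma says that the error grows slowly, and that it becomes small soon after the iteration passes near a point where $F$ is small.

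**Lemma 3.** *Let $T\ge\tau$ and let $\xi\in\mathbb R^M$ be arbitrary.*

*(a) For $j\le k$ and $h=t_k-t_j$,*

$$D_k+\frac\tau4\sum_{i=j}^{k-1}\|e_i\|^2\le\exp(h/T)\,\big(D_j+8h|\xi|_T^2\big).$$

*(b) For $k\ge0$, $0<h\le T$, $m=\lfloor h/\tau\rfloor$ and every $q\in\mathbb R^M$,*

$$D_{k+m}\le C\Big(F(q)+\frac{\|p_k-q\|^2}h+h|\xi|_T^2\Big).$$

PROOF. Put $\nu=|\xi|_T$.

(a) Splitting $\xi=P_T\xi+Q_T\xi$ and using (3) and (6), we get

$$\langle e_i,\xi\rangle\le\nu\|e_i\|+\nu\sqrt{2D_i/T},\qquad\tau\|A^T(\xi-e_i)\|^2\le(\|e_i\|+\sqrt2\,\nu)^2 .$$

Apply (2) with $v=\tau(\xi-e_i)$:

$$\frac{D_{i+1}-D_i}\tau\le-\frac12\|e_i\|^2+(1+\sqrt2)\nu\|e_i\|+\frac32\nu^2+\frac{D_i}T\le-\frac14\|e_i\|^2+8\nu^2+\frac{D_i}T .$$

The claim follows by induction on $k$.

(b) If $m=0$, then $h<\|A\|^{-2}$, and (3) gives $D_k\le2F(q)+\|p_k-q\|^2/h$.

Let $m\ge1$, so that $h/2\le\tau m\le h$. For $0\le i\le m$ put $q_i=q+t_iQ_T\xi$ and $u_i=p_{k+i}-q_i$. By (4), (3) and (6),

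$$u_{i+1}=u_i-\tau e_{k+i}+\tau P_T\xi,\qquad F(q_i)\le\bar F:=2F(q)+h\nu^2 .$$

Since $F$ is convex with $\tau^{-1}$-Lipschitz gradient,

$$\langle e_{k+i},u_i\rangle\ge D_{k+i}-F(q_i)+\tfrac\tau2\|e_{k+i}-\nabla F(q_i)\|^2 .$$

Moreover, (3) gives $2\tau\|e_{k+i}\|\,\|\nabla F(q_i)\|\le4(D_{k+i}\bar F)^{1/2}\le D_{k+i}+4\bar F$. Therefore

$$\|u_i-\tau e_{k+i}\|^2\le\|u_i\|^2-2\tau(D_{k+i}-\bar F)+2\tau^2\|e_{k+i}\|\,\|\nabla F(q_i)\|\le\|u_i\|^2-\tau(D_{k+i}-6\bar F).$$

Let $d=\min_{0\le i<m}D_{k+i}-6\bar F$ and suppose that $d>0$. Then $\|u_{i+1}\|\le\|u_i\|+\tau\nu$, hence $\|u_i\|\le\|u_0\|+h\nu$, and

$$\|u_{i+1}\|^2\le\|u_i\|^2-\tau d+2\tau\nu(\|u_0\|+h\nu)+\tau^2\nu^2 .$$

Summing over $i<m$ gives $\tau md\le2\|u_0\|^2+4h^2\nu^2$. So $d\le4\|u_0\|^2/h+8h\nu^2$, and this also holds if $d\le0$. It remains to apply (a) between the index attaining the minimum and $k+m$. $\square$

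We also need an exponential form of Stein's identity. For a Lipschitz map $f:\mathbb R^M\to\mathbb R^M$ write $\Xi(f)=\langle f(\xi),\xi\rangle-\operatorname{div}f(\xi)$, and let $\|\cdot\|_F$ denote the Frobenius norm.

**Lemma 4.** *Let $f$ be $L$-Lipschitz, $0<\lambda\le1/(2L)$ and $\ell>0$. With probability at least $1-2\exp(-\ell)$,*

$$|\Xi(f)|\le\frac\lambda2\|f(\xi)\|^2+\lambda\|\nabla f(\xi)\|_F^2+\frac\ell\lambda .$$

PROOF. The map $v\mapsto v-\lambda f(v)$ is injective and Lipschitz. Changing variables in the Gaussian integral gives

$$\mathbb E\Big[\,|\det(I-\lambda\nabla f)|\exp\big(\lambda\langle f,\xi\rangle-\tfrac{\lambda^2}2\|f\|^2\big)\Big]\le1 .$$

If $\|X\|\le1/2$, then $|\operatorname{tr}X^j|\le2^{2-j}\|X\|_F^2$ for $j\ge2$, and hence

$$\log\det(I-X)=-\sum_{j\ge1}\frac{\operatorname{tr}X^j}j\ge-\operatorname{tr}X-\|X\|_F^2 .$$

Thus $\mathbb E\exp\big(\lambda\Xi(f)-\frac{\lambda^2}2\|f\|^2-\lambda^2\|\nabla f\|_F^2\big)\le1$. Apply Markov's inequality, and repeat the argument for $-f$. $\square$

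These lemmas yield the main result.

**Theorem 5. Oracle inequality.** *Let $A\ne0$ be any matrix, $J$ an admissible penalty, $J(x^*)<\infty$ and $0<\tau\le\|A\|^{-2}$. Let the noise be white Gaussian of known level $\sigma$, and let $K$ be given by (8) with $\varepsilon\in(0,1/5]$, $\delta\in(0,1)$ and $\bar k\ge1$. With probability at least $1-\delta$ over $(\xi,z)$,*

$$\tfrac12\|x_K-x^*\|^2\le D_K\le\min_{0\le k\le\bar k}\big\{(1+C\varepsilon)D_k+C\rho_k\big\},\tag{9}$$

*where $C$ is an absolute constant.*

PROOF. The first inequality is part of (2). In each of the first three steps we fix $k\ge1$, omit the index $k$ from $t,T,\mathcal N,\ell,\omega,\alpha$, and write $Q=Q_T$ and $\|v\|_Q^2=\langle v,Qv\rangle$. We denote by $e'_k$ and $D'_k$ the predictive and Bregman errors at step $k$ of the run with noise $\xi+\alpha_kz$.

*Step 1: the noise energy cancels.* By (4), (5) and the definition of $U_k$,

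$$J(x^*)+S_k=D_k-t(\|\xi\|^2-M)+\Xi(w_k),$$

$$U_k=\|e'_k\|_Q^2+\big(\|\xi\|_Q^2-\operatorname{tr}Q\big)-2\langle Qe'_k,\xi-z/\alpha\rangle-\frac2\alpha\langle Qe_k,z\rangle .$$

Hence $X_k:=J(x^*)+S_k+tU_k-\Xi(w_k)$ satisfies

$$X_k=D_k+t\|e'_k\|_Q^2-t\big(|\xi|_T^2-\mathcal N\big)-2t\langle Qe'_k,\xi-z/\alpha\rangle-\frac{2t}\alpha\langle Qe_k,z\rangle .\tag{10}$$

The eigenvalues of $P_T$ lie in $[0,1]$ and sum to $\mathcal N$. By the Laurent–Massart inequality [25, Lemma 1], each of $\pm(|\xi|_T^2-\mathcal N)$ exceeds $2\sqrt{\mathcal N\ell}+2\ell$ with probability at most $\exp(-\ell)$. Outside these two events,

$$\big||\xi|_T^2-\mathcal N\big|\le3\omega,\qquad|\xi|_T^2\le3(\mathcal N+\ell).\tag{11}$$

The vector $\xi-z/\alpha$ is independent of $\xi+\alpha z$, and hence of $e'_k$. Its covariance is $(1+\alpha^{-2})I$, and $1+\alpha^{-2}\le2\alpha^{-2}$. Similarly, $z$ is independent of $e_k$. We use the Gaussian tail bound conditionally, together with $\|Qv\|\le\|v\|_Q$ and $\ell/\alpha^2=\omega$. With probability at least $1-4\exp(-\ell)$,

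$$2|\langle Qe'_k,\xi-z/\alpha\rangle|\le4\sqrt\omega\,\|e'_k\|_Q\le\|e'_k\|_Q^2+4\omega,\qquad\frac2\alpha|\langle Qe_k,z\rangle|\le\|e_k\|_Q^2+2\omega .$$

By (2) and (6), $t\|e_k\|_Q^2\le2\varepsilon D_k$ and $t\|e'_k\|_Q^2\le2\varepsilon D'_k$. Inserting these bounds in (10) gives

$$(1-2\varepsilon)D_k-9\rho_k\le X_k\le(1+2\varepsilon)D_k+4\varepsilon D'_k+9\rho_k .\tag{12}$$

This also holds for $k=0$, with $X_0=D'_0=D_0$.

*Step 2: the remaining Stein terms.* Let $0\le j<k$ and $f=w_k-w_j$. By Lemma 2, $f$ is $6t$-Lipschitz and $\|(\nabla f)v\|\le6t|v|_T$ for all $v$. Thus $\|\nabla f\|_F^2\le36t^2\mathcal N$. When (11) holds, the Cauchy–Schwarz inequality, Lemma 3(a) and $\exp(\varepsilon)\le5/4$ give

$$\|f\|^2\le t\tau\sum_{i=j}^{k-1}\|e_i\|^2\le5tD_j+120t^2(\mathcal N+\ell).$$

Apply Lemma 4 with $\lambda=\min\{\varepsilon,\alpha^2\}/(12t)$. Outside a further event of probability $2\exp(-\ell)$, we obtain from (7)

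$$|\Xi(w_k)-\Xi(w_j)|\le\tfrac52\lambda tD_j+96\lambda t^2(\mathcal N+\ell)+\frac\ell\lambda\le\varepsilon D_j+20\rho_k .\tag{13}$$

*Step 3: the auxiliary run.* We control the auxiliary error at the slightly later index

$$k'=k+\lfloor h/\tau\rfloor,\qquad h=\alpha^2t .$$

Since $k\le k'\le2k$, we have $\ell\le\ell_{k'}\le2\ell$ and $\mathcal N\le\mathcal N_{k'}\le2\mathcal N$. It follows that $\rho_{k'}\le4\rho_k$ and $\alpha_{k'}^2\le2\alpha^2$. Define

$$\Psi(u)=\inf_q\Big(F(q)+\frac{\|p_k(u)-q\|^2}h\Big)^{1/2},\qquad u\in\mathbb R^M .$$

Replace $u$ by $u+v$ and $q$ by $q+tQv$. By (3) and (6), $\sqrt{F(q)}$ changes by at most $t|v|_T/\sqrt h$. The vector $p_k(u)-q$ changes by $tP_Tv-w_k(u+v)+w_k(u)$, whose norm is at most $4t|v|_T$ by Lemma 2. Therefore

$$|\Psi(u+v)-\Psi(u)|\le L|v|_T\le L\|v\|,\qquad L=\frac{5t}{\sqrt h}=\frac{5\sqrt t}\alpha .\tag{14}$$

The noise of the auxiliary run used at index $k'$ can be written as

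$$\xi'=\xi+\alpha_{k'}z=(1+\beta)\zeta,\qquad\beta=(1+\alpha_{k'}^2)^{1/2}-1\le\alpha^2,$$

with $\zeta$ standard Gaussian. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $L\sqrt{2\ell}$, on a given side, with probability at most $\exp(-\ell)$ [26, Theorem 5.6]. We apply this to $\Psi(\xi)$ and $\Psi(\zeta)$, which have the same mean, and we bound $|\zeta|_T$ as in (11). With probability at least $1-3\exp(-\ell)$,

$$\Psi(\zeta)\le\Psi(\xi)+2L\sqrt{2\ell},\qquad|\zeta|_T^2\le3(\mathcal N+\ell).$$

Clearly $\Psi(\xi)^2\le D_k$. By (7), $L^2\ell=L^2\alpha^4(\mathcal N+\ell)=25t\omega$ and $h(\mathcal N+\ell)=t\omega$. So (14) gives

$$\Psi(\xi')\le\Psi(\zeta)+L\alpha^2|\zeta|_T\le\sqrt{D_k}+C\sqrt{t\omega},\qquad h|\xi'|_T^2\le6t\omega .$$

Now apply Lemma 3(b) to the run with noise $\xi'$, and Lemma 3(a) with (11) to the original run:

$$D'_{k'}\le C(D_k+\rho_k),\qquad D_{k'}\le\exp(\varepsilon)(D_k+24\rho_k).\tag{15}$$

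For $k=0$ these bounds hold trivially with $k'=0$.

*Step 4: conclusion.* For each $k\ge1$, Steps 1 to 3 exclude events of total probability at most

$$(6+2k+3)\exp(-\ell_k)\le\frac{11\,\delta}{20k^2}.$$

The sum over $k$ is less than $\delta$. On the remaining event, (13) implies that, for all $j,k\le2\bar k$,

$$|\Xi(w_k)-\Xi(w_j)|\le\varepsilon(D_j+D_k)+20(\rho_j+\rho_k).$$

Let $k\le\bar k$. Then $k'\le2\bar k$, and the definition of $K$ gives

$$X_K+\Xi(w_K)+30\rho_K\le X_{k'}+\Xi(w_{k'})+30\rho_{k'} .$$

Combining the last two displays with (12), we obtain

$$(1-3\varepsilon)D_K\le(1+3\varepsilon)D_{k'}+4\varepsilon D'_{k'}+59\rho_{k'} .$$

Inequality (9) follows from (15), $\rho_{k'}\le4\rho_k$ and $\varepsilon\le1/5$. $\square$

The squared Euclidean error cannot replace $D_k$ on the right of (9), for any rule. To see this, take a small $\eta>0$ and

$$A=(1\ \ 0),\qquad J(x)=\tfrac12\langle x,\Sigma^{-1}x\rangle,\qquad\Sigma=\tfrac14\begin{pmatrix}\eta^2&\eta\\ \eta&2\end{pmatrix}.$$

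The solutions $(\eta,0)$ and $(\eta,1)$ produce the same data. In the limit $\sigma\to0$ the iterates run from $0$ to $(\eta,1)$. Each solution is then within $\eta$ of some iterate, but no point is at distance less than $1/2$ from both.

Theorem 5 also gives convergence rates, in terms of the approximation function

$$\mathcal A(t)=\inf_q\{F(q)+\|q\|^2/t\}.$$

**Corollary 6. Regularization.** *Under the assumptions of Theorem 5 with $\varepsilon=1/5$, with probability at least $1-\delta$,*

$$\tfrac12\|x_K-x^*\|^2\le D_K\le C\min_{1\le k\le\bar k}\big\{\mathcal A(t_k)+\sigma^2t_k(\mathcal N(t_k)+\ell_k)\big\}.$$

PROOF. We work on the event of the previous proof. Apply Lemma 3(b) from the index $0$, with $h=t_k$ and $T=T_k=5t_k$. By (11), $D_k\le C(\mathcal A(t_k)+t_k(\mathcal N_k+\ell_k))$. Since $\rho_k\le6t_k(\mathcal N_k+\ell_k)$ and $\mathcal N_k\le5\mathcal N(t_k)$, the claim follows from (9). $\square$

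For example, suppose that $s_i=O(i^{-\gamma})$ with $\gamma>1/2$, so that $\mathcal N(t)=O(t^{1/(2\gamma)})$. Suppose also that $\mathcal A(t)=O(t^{-\mu})$ with $0<\mu\le1$; the source condition $A^Tq\in\partial J(x^*)$ gives $\mu=1$. For fixed $\tau$ and $\delta$, and $\tau\bar k\ge\sigma^{-2}$, the corollary gives

$$D_K=O\big(\sigma^{4\gamma\mu/(2\gamma\mu+2\gamma+1)}\big)\qquad\text{as }\sigma\to0,$$

uniformly in $M$ and $N$, and without knowledge of $\mu$. This is the order of the minimax rate under the corresponding spectral source condition (see [12]), with no logarithmic loss.

## 3. Optimality results

For the quadratic penalty and $s_i\asymp i^{-\gamma}$ with $\gamma>1/2$, the variance of $x_k$ is of order $\sigma^2t_k\mathcal N(t_k)$ until the iteration resolves the smallest singular value. In that range the term with $\sqrt{\mathcal N_k\ell_k}$ can be absorbed into the risk of the iterate and the logarithmic term. We now show that for general penalties it cannot be removed, whatever leading constant is allowed.

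By a *rule* we mean any index $K\ge0$ computed from $y$ and from independent randomization. It may depend on all the quantities in the problem except $x^*$.

**Theorem 7. Lower bound.** *There are absolute constants $c,C>0$ with the following property. Let $A\neq0$ be any matrix, $0<\tau\le\|A\|^{-2}$, $\sigma>0$, $k\ge1$, $\Lambda\ge1$ and $0<\delta\le1/500$. Put*

$$\ell=\log(1/\delta),\qquad n=\#\{i:\ t_ks_i^2\ge48\Lambda\},$$

*and assume that $n\ge1$ and $\sqrt{n\ell}+\ell\ge C\Lambda^3$. Then there is an admissible penalty $J$ such that, for every rule $K$, some $x^*$ with $J(x^*)<\infty$ satisfies*

$$\mathbb P\Big(D_K>\Lambda\min\{D_0,D_k\}+c\Lambda^{-2}\sigma^2t_k\big(\sqrt{n\ell}+\ell\big)\Big)>\delta .\tag{16}$$

PROOF. Let $t=t_k$ and $\eta=1/(24\Lambda)$. Let $H$ be the span of the first $n$ left singular vectors, identified with $\mathbb R^n$. All exact data below lie in $H$, so the component of the data orthogonal to $H$ can be treated as part of the randomization. We write $y$ and $p_j$ for the components in $H$.

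*Step 1: signals that are hard to detect.* Define $R$ and $W$ as follows.

- If $\ell\le\eta^2n$, put $R=\sqrt{n\ell}$ and $W=\lceil\exp((\frac12+\eta)R)\rceil$. In this case $\ell\le\eta R$.
- If $\ell>\eta^2n$, put $R=\ell/2$ and $W=1$.

In both cases $R\ge\frac\eta4(\sqrt{n\ell}+\ell)$. We choose $C$ so that $\eta^2R\ge20$, and $c$ so that the additive term in (16) is less than $\eta tR/36$.

Draw $\theta_1,\dots,\theta_W$ independently and uniformly from $\{\pm\sqrt{R/n}\}^n$. Let $\theta$ be one of them, with uniformly chosen index, and let $y=\theta+\xi$. For a given list, the density of $y$ relative to pure noise is

$$Z(y)=\frac1W\sum_{i=1}^W\exp\big(\langle y,\theta_i\rangle-R/2\big).$$

We claim that, with probability at least $3/4$,

$$|\langle y,\theta\rangle-R|\le\eta R\tag{17}$$

and

$$\frac{n+R}2\le\|y\|^2\le2(n+R),\qquad Z(y)\le\frac{11}{\sqrt\delta},\qquad\max_i\langle y,\theta_i\rangle\le(1+2\eta)R .\tag{18}$$

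By Chebyshev's inequality, (17) and the first condition in (18) fail with total probability at most $1/(\eta^2R)+16/R<1/10$. In the second case, where $W=1$, the other two conditions follow from (17).

In the first case, (17) shows that the term of $Z$ with the chosen index is at most $1$. For any other index,

$$\mathbb E\exp\big(\langle y,\theta_i\rangle-R/2\big)=\mathbb E\exp\langle\theta,\theta_i\rangle=\cosh(R/n)^n\le\exp\Big(\frac{R^2}{2n}\Big)=\frac1{\sqrt\delta}.$$

Markov's inequality gives the bound on $Z$, outside a further event of probability $1/10$. That bound implies

$$\max_i\langle y,\theta_i\rangle\le\frac R2+\log(11W)+\frac\ell2\le(1+2\eta)R .$$

This proves the claim. We fix a list for which (17) and (18) hold with conditional probability at least $3/4$.

*Step 2: the penalty.* Put $a=\eta R/(t(n+R))$ and $b=1/(\eta t)$, and define on $H$

$$\mathcal C=\Big\{p:\ \max_i\langle p,\theta_i\rangle\le(1+2\eta)tR\Big\},\qquad G(p)=\frac a2\|p\|^2+\frac b2\operatorname{dist}(p,\mathcal C)^2 .$$

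The function $G$ is convex, and its gradient is Lipschitz with constant $a+b\le48\Lambda/t\le s_n^2$. Let $\Pi_H$ be the orthogonal projection onto $H$, and set

$$J^*(u)=G\big(\Pi_H(A^\dagger)^Tu\big).$$

Its gradient is 1-Lipschitz, so its conjugate $J$ is admissible. On $H$, iteration (1) is gradient descent with step $\tau$ for $G(p)-\langle p,y\rangle$. For $x^*=A^\dagger\vartheta$ with $\vartheta\in H$, we have $J(x^*)=G^*(\vartheta)<\infty$ and

$$D_j=G^*(\vartheta)+G(p_j)-\langle p_j,\vartheta\rangle .$$

Suppose that (18) holds. Since $at\le\eta$, induction shows that for $j\le k$ the iterates stay in $\mathcal C$ and satisfy

$$p_j=g_jy,\qquad g_j=\tau\sum_{i<j}(1-\tau a)^i\in[(1-\eta)t_j,\ t_j],\qquad G(p_j)\le\eta tR .\tag{19}$$

*Step 3: stopping early fails for $x^*=A^\dagger\theta$.* For every $p\in H$,

$$\langle p,\theta\rangle\le(1+2\eta)tR+\sqrt R\,\operatorname{dist}(p,\mathcal C).$$

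Hence $G^*(\theta)\le(1+2\eta)tR+R/(2b)$. When (17) and (18) hold, (19) gives

$$D_k\le\big(1+\tfrac52\eta\big)tR+\eta tR-(1-\eta)^2tR\le6\eta tR=\frac{tR}{4\Lambda}.$$

On the other hand, for $j\le k/2$,

$$D_j\ge D_j-D_k\ge(g_k-g_j)\langle y,\theta\rangle-G(p_k)\ge\big((\tfrac12-\eta)(1-\eta)-\eta\big)tR\ge\frac{tR}3 .$$

So the event in (16) occurs whenever (17) and (18) hold and $K\le k/2$.

*Step 4: stopping late fails for $x^*=0$.* Now $D_j=G(p_j)$ and $D_0=0$. Suppose that (18) holds. Let $j>k/2$ and $i=\lceil k/2\rceil$, so that $i\le j$. The objective does not increase along gradient descent, and $G\ge0$. Therefore

$$\|p_j\|\,\|y\|\ge\langle p_j,y\rangle-G(p_j)\ge\langle p_i,y\rangle-G(p_i)=g_i\Big(1-\frac{ag_i}2\Big)\|y\|^2\ge\frac t3\|y\|^2 .$$

It follows that $D_j\ge\frac a2\|p_j\|^2\ge\eta tR/36$. So for $x^*=0$ the event in (16) contains

$$\mathcal E=\{K>k/2\ \text{ and (18) holds}\}.$$

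*Step 5: change of measure.* Suppose that (16) fails for every $x^*=A^\dagger\theta_i$. By Steps 1 and 3, the event $\mathcal E$ has probability at least $3/4-\delta\ge1/2$ under the uniform mixture of these solutions. This event depends only on the data and the randomization, and $Z\le11/\sqrt\delta$ on it. Its probability for $x^*=0$ is therefore at least $\sqrt\delta/22>\delta$. By Step 4, (16) holds for $x^*=0$. $\square$

To compare Theorems 5 and 7, fix $\varepsilon$ and $\Lambda$ and suppose that $s_i\asymp i^{-\gamma}$ with $\gamma>1/2$. As soon as $n\ge1$, both $n$ and $\mathcal N_k$ are of order $\min\{t_k^{1/(2\gamma)},\operatorname{rank}A\}$. If moreover $\delta\le\min\{1/k,1/500\}$, then $\ell\le\ell_k\le5\ell$. For large $k$ the hypotheses of Theorem 7 then hold, and the additive term in (16) has the order of $\rho_k$. The constants depend on $\varepsilon$, $\Lambda$ and the decay bounds, but not on $k$, $\sigma$, $M$ or $N$. In this range the remainder in (9), including its logarithmic factors, is optimal over the class of admissible penalties.

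## 4. Conclusion

We have given a stopping rule for the Landweber iteration with any strongly convex penalty, under white Gaussian noise of known level. With high probability it attains the Bregman error of the best iterate up to a given horizon, within a factor close to one and a remainder governed by the square root of the effective dimension. The remainder is of optimal order under the spectral and confidence conditions of Section 3.

Like the usual minimization of a predictive risk estimator, the rule compares iterates up to a horizon and is not sequential. Its constants are not optimized, and we have not tested it numerically. The lower bound uses a specially constructed penalty, so a particular penalty may allow a smaller remainder. For $\gamma\le1/2$ Theorem 5 still applies, but we do not know whether its remainder is optimal.
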